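# Local Rates of Coordinate Descent on Bounded LASSO Designs: Largest Speedup over ISTA and the Effect of Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much faster cyclic coordinate descent (CD) can be than the iterative shrinkage and thresholding algorithm (ISTA) in the final linear regime of the LASSO. Speed is measured by one minus the spectral radius of the iteration matrix. The design $A$ has unit columns, and the solution is unique and strictly complementary with $s$ nonzero entries. If $\|A^TA\|\le L$ for a fixed $L>1$, the largest speedup is $\Theta(s/(\log s)^{2/L})$, with constants depending on $L$. Our extremal problem also attains the largest possible slowdown, $\Theta(\log^2 s)$, once half of the coordinate order is reversed. Hence the largest factor by which reordering can change the speed of CD is $\Theta(s(\log s)^{2-2/L})$. With no bound on $\|A^TA\|$ it is $\Theta(s^3)$. The examples are very ill conditioned, and all the rates are asymptotic.

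## 1 Introduction

Sparse models are commonly fitted by solving the LASSO problem

$$\min_{\mathbf x\in\mathbb R^n}\ \tfrac12\|A\mathbf x-\mathbf b\|_2^2+\lambda\|\mathbf x\|_1 ,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $\lambda>0$. We assume throughout that the columns of $A$ have unit length.

It was shown in [Tao *et al.*, 2015a] that, near a unique and strictly complementary solution, CD becomes the Gauss-Seidel method and ISTA becomes the Richardson method for one and the same linear system. That work views CD as a preconditioned ISTA and finds experimentally that it is often much faster. It leaves open how large the gain can be. We are mainly interested in designs with $\|A^TA\|\le L$ for a constant $L$, as is typical in compressed sensing when $n/m$ is bounded. There the step size of ISTA is within a constant factor of that of CD, so one might expect only a constant gain.

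Earlier comparisons mostly ask how slow CD can be. Let $s$ be the size of the linear system. For bounded $L$, CD can lose a factor of order $\log^2s$ and no more [Oswald, 1994], and a suitable order removes this loss [Oswald and Zhou, 2017]. For unbounded $L$, it can be of order $s^2$ times slower than randomized CD, on a matrix for which all orders are equivalent [Sun and Ye, 2021]. Recent worst-case analyses include [Yu and Diakonikolas, 2026; Gladin and Ibodova, 2026]. In the favorable direction, when the off-diagonal entries are nonpositive, every order has between one and two times the speed of the Jacobi method [Varga, 1959]. Cyclic CD beats randomized CD on such matrices, by a factor that stays bounded as they approach singularity [Gürbüzbalaban *et al.*, 2017; 2020].

We show that for general designs the gain can be almost linear in $s$, however close $L>1$ is to 1, and we find its exact order. For fixed $L$ and large $s$, the ratio of the local speed of CD to that of ISTA lies between

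$$\frac{c}{\log^2s}\qquad\text{and}\qquad\frac{C\,s}{(\log s)^{2/L}},$$

and a single problem reaches both ends, up to constants, under two coordinate orders. The left inequality is due to Oswald. To our knowledge, the right inequality, its sharpness, and the resulting sharp bounds on the effect of ordering are new.

Several ideas come from elsewhere. Bounding a triangular operator through determinants goes back to the work of Gohberg, Krein and Matsaev on Volterra operators [Gohberg and Krein, 1970]. That a skew term can enlarge a spectral gap is known for nonreversible diffusions [Lelièvre *et al.*, 2013], where the skew term may be chosen freely. For CD it is dictated by the design. Our construction also uses a finite version of the classical trigonometric series with coefficients $(\log l)^{-\alpha}$ [Zygmund, 1959, Ch. V].

Section 2 describes the final regime. Section 3 limits the speed of CD, and Section 4 constructs matching examples. Section 5 states the consequences for the LASSO, and Section 6 concludes.

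## 2 Preliminaries

Norms are Euclidean or spectral unless marked. We fix $L>1$ and put $\alpha=2/L$. The letters $c,C$ and the $O(\cdot)$ terms stand for positive constants depending at most on $L$, and $s$ is always assumed large enough in terms of $L$. In statements that do not involve $L$, the constants are absolute.

### 2.1 The final regime

Call problem (1) *regular* if it has a unique solution $\mathbf x^*$ and $|A_i^T(\mathbf b-A\mathbf x^*)|<\lambda$ whenever $x_i^*=0$. Let $\mathcal E$ be the support of $\mathbf x^*$, and put

$$s=|\mathcal E|,\qquad Q=A_{\mathcal E}^TA_{\mathcal E},\qquad \mu=\lambda_{\min}(Q).$$

Uniqueness makes $Q$ positive definite, and its diagonal entries are 1. We call any real matrix with these two properties a *correlation matrix*.

Given an order $\pi$ of the coordinates, let $M_\pi$ retain the diagonal of $Q$ and the entries $Q_{ij}$ for which $j$ is updated before $i$. On a regular problem, the errors of CD and ISTA are eventually supported on $\mathcal E$ and are multiplied in each pass by

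$$G_\pi=I-M_\pi^{-1}Q\qquad\text{and}\qquad I-Q/\|A^TA\|,$$

respectively [Tao *et al.*, 2015a, Theorem 4.2 and Lemma 4.3]. Denote their spectral radii by $\rho_\pi$ and $\beta$. The *speedup* of CD over ISTA is

$$\frac{1-\rho_\pi}{1-\beta}=\|A^TA\|\,\Gamma_\pi(Q),\qquad\text{where }\ \Gamma_\pi(Q)=\frac{1-\rho_\pi}{\mu}.\tag{2}$$

When both rates are near 1, this approximates the ratio of the numbers of passes needed per digit of accuracy.

**Lemma 2.1** *Every correlation matrix $Q$ with $\|Q\|\le L$ arises from a regular problem in which $A$ has full row rank, $n>m$, and $\|A^TA\|\le L$.*

**Proof.** Let the columns of $A'\in\mathbb R^{q\times(q+1)}$ be the unit vertices of a regular simplex, with $q$ so large that $\|A'^TA'\|=1+1/q\le L$. Take $A=Q^{1/2}\oplus A'$ and $\mathbf b=(Q^{1/2}\mathbf 1+\lambda Q^{-1/2}\mathbf 1,\mathbf 0)$. For $\mathbf x^*=(\mathbf 1,\mathbf 0)$ we get $A^T(\mathbf b-A\mathbf x^*)=(\lambda\mathbf 1,\mathbf 0)$. So $\mathbf x^*$ is optimal and strictly complementary. The problem splits into two blocks, each with a unique minimizer. □

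### 2.2 The skew part of CD

Let $S_\pi=M_\pi-M_\pi^T$, so that $2M_\pi=I+Q+S_\pi$. We drop $\pi$ when the order is fixed. Then

$$Q^{-1}(I+S)=2(I-G)^{-1}-I,\tag{3}$$

and the eigenvalues of this matrix are $z=(1+\gamma)/(1-\gamma)$, where $\gamma$ runs over the eigenvalues of $G$.

**Lemma 2.2** *For every correlation matrix and every order,*

$$\frac{2}{(1+\|Q\|)^2+\|S\|^2}\le\Gamma(Q)\le2s .$$

*The eigenvalues of (3) satisfy $\operatorname{Re}z>0$ and $|z|\le2/(1-\rho)$, and their sum is $\operatorname{tr}Q^{-1}$.*

**Proof.** Let $G\mathbf v=\gamma\mathbf v$ with $\|\mathbf v\|=1$. Write $q=\mathbf v^*Q\mathbf v$ and $i\sigma=\mathbf v^*S\mathbf v$. From $Q\mathbf v=(1-\gamma)M\mathbf v$ we obtain

$$\gamma=\frac{1-q+i\sigma}{1+q+i\sigma},\qquad 1-|\gamma|^2=\frac{4q}{(1+q)^2+\sigma^2}.\tag{4}$$

This gives the left inequality and the claims about each $z$. Since $\operatorname{tr}(Q^{-1}S)=0$, we have $1/\mu\le\operatorname{tr}Q^{-1}=\sum z\le 2s/(1-\rho)$. □

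## 3 A Limit on the Speed of CD

In this section $Q$ is a correlation matrix with $\|Q\|\le L$. After relabeling, the order is $1,\dots,s$. We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values.

### 3.1 Two determinant estimates

The first lemma is a finite dimensional estimate of Gohberg-Krein type. We prove it because the constant $L/\pi$ determines our exponent.

**Lemma 3.1** *For $1\le j\le s$, $\ \sigma_j(S)\le T_j:=\frac L\pi\left(\log\frac sj+4\right)$.*

**Proof.** For Hermitian $X$, let $X^\sharp$ be the skew-Hermitian matrix with entries $\operatorname{sign}(k-l)X_{kl}$. Thus $S=Q^\sharp$. Let $P$ be the orthogonal projector onto eigenvectors for the $j$ largest eigenvalues $\nu_1\ge\dots\ge\nu_j$ of $iS$. Since $\operatorname{tr}(PQ^\sharp)=-\operatorname{tr}(P^\sharp Q)$ and $\operatorname{tr}P^\sharp=0$,

$$j\nu_j\le\left|\operatorname{tr}\big(P^\sharp(Q-\tfrac L2I)\big)\right|\le\tfrac L2\sum_k\sigma_k(P^\sharp).\tag{5}$$

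For $a>0$ define

$$F(a)=\log|\det(I+aP^\sharp)|=\tfrac12\sum_k\log\big(1+a^2\sigma_k(P^\sharp)^2\big).$$

For $x\ge0$, the inverse of $I+xP+aP^\sharp$ has positive definite Hermitian part. Hence $\log|\det(I+xP+aP^\sharp)|$ is increasing in $x$. At $x=a$ the matrix is triangular, so

$$F(a)\le\sum_k\log(1+aP_{kk})\le aj .$$

Also $F(a)\le a^2j/2$, because $\|P^\sharp\|_F^2\le j$. Finally, with $R=s/j$, we have $F(a)\le F(R)+s\log(a/R)$ for $a\ge R$. Using these bounds on $[1,R]$, $[0,1]$ and $[R,\infty)$ respectively,

$$\frac\pi2\sum_k\sigma_k(P^\sharp)=\int_0^\infty\frac{F(a)}{a^2}\,da\le j\log R+\frac j2+2j .$$

By (5), $\nu_j\le\frac L\pi(\log\frac sj+\frac52)$. As $S$ is real, $\sigma_j(S)=\nu_{\lceil j/2\rceil}$, and the claim follows. □

Let $\widehat Q=2Q/(1-\rho)$, and let $h_1\ge\dots\ge h_s$ be the eigenvalues of $\widehat Q^{-1}$. Then $\Gamma(Q)=2h_1$. Put $\psi(x)=x-\log(1+x)$.

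**Lemma 3.2** *We have $\sum_jh_j\le s$, and for every $a>0$,*

$$\sum_{j=1}^s\Big[\psi(ah_j)-\tfrac12\log(1+a^2h_j^2T_j^2)\Big]\le\frac{sa^2}2.\tag{6}$$

**Proof.** By Lemma 2.2, the eigenvalues $\zeta_j$ of $Z=\widehat Q^{-1}(I+S)$ satisfy $|\zeta_j|\le1$, $\operatorname{Re}\zeta_j>0$ and $\sum\zeta_j=\sum h_j$. This gives the first claim. Since $|y-\log(1+y)|\le|y|^2/2$ for $\operatorname{Re}y\ge0$, it also gives

$$\log\det(I+aZ)\ge a\sum_jh_j-sa^2/2 .$$

Let $D=a(\widehat Q+aI)^{-1}$, so that $\sigma_j(D)\le ah_j$, and let $K=D^{1/2}SD^{1/2}$. As $K$ is skew,

$$\det(I+aZ)=\prod_j(1+ah_j)\cdot\prod_j\big(1+\sigma_j(K)^2\big)^{1/2}.$$

Horn's product inequality and Lemma 3.1 give $\prod_{j\le k}\sigma_j(K)\le\prod_{j\le k}ah_jT_j$ for all $k$. Such inequalities imply $\sum\phi(\sigma_j(K))\le\sum\phi(ah_jT_j)$ whenever $\phi(e^u)$ is increasing and convex [Horn and Johnson, 1991, §3.3]. Taking $\phi(x)=\frac12\log(1+x^2)$ proves (6). □

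### 3.2 The bound

We average (6) over $a$ with a weight for which the two terms in each bracket almost cancel, except in the first bracket.

**Theorem 3.3** *For every $s\times s$ correlation matrix with $\|Q\|\le L$ and every order,*

$$\rho\ \ge\ 1-\frac{C\,s\,\mu}{(\log s)^{2/L}} .$$

**Proof.** We must show that $h_1\le Cs/(\log s)^\alpha$, so we may assume $V:=\log h_1\ge\frac12\log s$. Define

$$\ell(v)=(3+\sqrt v)^{2\alpha},\qquad\text{so that}\qquad\ell(v)=\frac{v+3\sqrt v}{\alpha}\,\ell'(v).$$

For $v\ge1$, the derivative $\ell'(v)$ is of order $v^{\alpha-1}$, and $\ell''(v)/\ell'(v)=O(1/v)$. Set $a=e^{-v}$ in (6), multiply by $e^v\ell'(v)$, and integrate over $1\le v\le V$. The result is

$$\sum_j(P_j-R_j)\le Cs,\tag{7}$$

where $P_j\ge0$ and $R_j\ge0$ are the integrals of the two terms in the $j$-th bracket.

Since $\log(1+x)\le\sqrt x$, whenever $u=\log h_j\ge1$ we have

$$P_j\ge h_j\int_1^u\big(1-e^{-(u-v)/2}\big)\ell'(v)\,dv\ge h_j\big(\ell(u)-C\ell'(u)-C\big).\tag{8}$$

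Extending the other integral to infinity gives $R_j\le h_jT_j\,\Phi(\log(h_jT_j))$, where

$$\Phi(y)=\int_1^\infty q(y-v)\ell'(v)\,dv,\qquad q(x)=\tfrac12e^{-x}\log(1+e^{2x}).$$

The kernel satisfies $\int_{\mathbb R}q=\pi/2$ and $q(x)\le Ce^{-|x|/2}$. For $|v-y|\le y/2$ and large $y$ we have $\ell'(v)=\ell'(y)(1+O(|v-y|/y))$, and the other $v$ contribute an exponentially small amount. Therefore

$$\Phi(y)=\tfrac\pi2\ell'(y)\big(1+O(1/y)\big)\ \ (y\to\infty),\qquad \Phi(y)\le C(1+\max\{y,0\})^\alpha\ \ (y\in\mathbb R).\tag{9}$$

Write $u_j=\log(s/j)$, so that $\frac\pi2T_j=(u_j+4)/\alpha$. Let $U$ be a large constant. We divide the indices $j\ge2$ into three groups according to $u=\log h_j$.

(a). Suppose $u\le u_j-\sqrt{u_j}$. By (9),

$$R_j\le C\frac sje^{-\sqrt{u_j}}(1+u_j)^{\alpha+1}\le C\frac sj(1+u_j)^{-2}.$$

Grouping the indices by $\lfloor u_j\rfloor$ shows that these terms sum to $O(s)$.

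(b). Suppose $u_j-\sqrt{u_j}<u\le U$. Then $h_j$ and $T_j$ are bounded, so $R_j\le C$.

(c). Suppose $u>\max\{u_j-\sqrt{u_j},U\}$. Then $u_j\le u+2\sqrt u$ and $\log(h_jT_j)=u+O(\log u)$. By (9) and (8),

$$R_j\le\frac{h_j\ell'(u)}{\alpha}\big(u+2\sqrt u+O(\log u)\big),\qquad P_j\ge\frac{h_j\ell'(u)}{\alpha}\big(u+3\sqrt u-O(1)\big)-Ch_j .$$

If $U$ is large enough, then $P_j-R_j\ge-Ch_j$.

Since $\sum h_j\le s$, the three cases and (7) yield $P_1-R_1\le Cs$. By (8), $P_1\ge h_1\ell(V)/2$. For $R_1$ we use the fact that the integration stops at $V$:

$$R_1\le h_1\int_1^V\big(\log(2T_1)+V-v\big)e^{-(V-v)}\ell'(v)\,dv\le Ch_1\ell'(V)\log V\le\frac{h_1\ell(V)}4 .$$

Hence $h_1V^\alpha\le h_1\ell(V)\le Cs$. □

## 4 Extremal Examples

We start from a singular design on whose null space the skew part is large. We then perturb it so that the slow modes of CD are governed by a triangular matrix with a small diagonal and a large symmetric part. Two cases are treated together:

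- **Case [I].** We require $\|Q\|\le L$.
- **Case [II].** The norm of $Q$ is unrestricted.

### 4.1 Perturbing a singular design

**Lemma 4.1** *Let $Q_0$ be positive semidefinite with unit diagonal and skew parts $S_\pi$. Let $X$ be a real matrix of full column rank with $Q_0X=0$. Then there are correlation matrices $Q\to Q_0$ along which, for every order $\pi$,*

$$\Gamma_\pi(Q)\to2\|X\|^2\min\{\operatorname{Re}(1/z):\ z\text{ is an eigenvalue of }X^T(I+S_\pi)X\}.$$

**Proof.** Let $\mathcal N$ be the null space of $Q_0$, let $k=\dim\mathcal N$, and let $\Delta$ be the product of the positive eigenvalues of $Q_0$. Fix $\pi$, and let $S_{\mathcal N}$ be the compression of $S_\pi$ to $\mathcal N$. For $\delta>0$, define $B=(XX^T+\delta I)^{-1}$ on $\mathcal N$ and $B=0$ on $\mathcal N^\perp$.

For small $\epsilon>0$, the matrix $Q_\epsilon=Q_0+\epsilon B$ has smallest eigenvalue $\epsilon/(\|X\|^2+\delta)$. Rescaling it to unit diagonal changes this by a factor $1+O(\epsilon)$, and changes the Gauss-Seidel matrix only by a similarity. So we may work with $Q_\epsilon$, its triangular part $M_\epsilon$, and $G_\epsilon=I-M_\epsilon^{-1}Q_\epsilon$.

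The compression of $M_0$ to $\mathcal N$ is the nonsingular matrix $\frac12(I+S_{\mathcal N})$. Expanding in blocks along $\mathcal N^\perp\oplus\mathcal N$ shows that $\det(Q_0-xM_0)$ has a zero of order exactly $k$ at $x=0$. Thus $G_0$ has the eigenvalue 1 with multiplicity $k$. Its other eigenvalues have $q>0$ in (4), so they lie strictly inside the unit disk.

The same expansion gives, locally uniformly in $\zeta$,

$$\epsilon^{-k}\det(Q_\epsilon-\epsilon\zeta M_\epsilon)\to\Delta\det\nolimits_{\mathcal N}\big(B-\tfrac\zeta2(I+S_{\mathcal N})\big).$$

By Hurwitz's theorem, the $k$ eigenvalues of $G_\epsilon$ near 1 are $1-2\epsilon/z+o(\epsilon)$, where $z$ runs over the eigenvalues of $(XX^T+\delta I)(I+S_{\mathcal N})$ on $\mathcal N$. Hence $\Gamma_\pi\to2(\|X\|^2+\delta)\min\operatorname{Re}(1/z)$ as $\epsilon\to0$.

Now let $\delta\to0$. Each $z$ tends either to zero or to an eigenvalue of the nonsingular matrix $X^T(I+S_\pi)X$, and all eigenvalues of the latter occur. Each $z$ also has the form $\mathbf v^*(I+S_{\mathcal N})\mathbf v/\mathbf v^*B\mathbf v$, so it lies in the sector $|\operatorname{Im}z|\le\|S_\pi\|\operatorname{Re}z$. Those tending to zero therefore have $\operatorname{Re}(1/z)\to\infty$. There are finitely many orders, so one sequence of pairs $(\delta,\epsilon)$ serves for all of them. □

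### 4.2 A harmonic frame

Let $d=\lfloor s/2\rfloor$. In Case [I], let $r$ be the least integer with $2r+1>d/L$. In Case [II], let $r=0$. Define the real $d\times d$ matrix

$$Q'_{kl}=\frac1{2r+1}\sum_{\nu=-r}^re^{2\pi i\nu(k-l)/d},\qquad0\le k,l<d .$$

It has unit diagonal and equals $L'=d/(2r+1)$ times an orthogonal projector. In Case [I], $L-C/d\le L'<L$. Let $S'$ be its skew part in the natural order.

**Lemma 4.2** *The null space of $Q'$ contains orthonormal real vectors $\mathbf u_j,\mathbf v_j$, for $1\le j<d/2-r$, on whose span the compression of $S'$ acts by $\mathbf u_j\mapsto t_j\mathbf v_j$ and $\mathbf v_j\mapsto-t_j\mathbf u_j$. Here*

$$t_j\ge\frac L\pi\log\frac dj-C\ \text{ in Case [I]},\qquad t_j=\cot\frac{\pi j}d\ \text{ in Case [II]}.$$

**Proof.** The null space is spanned by the Fourier vectors $\mathbf f_a=(e^{2\pi ial/d})_l/\sqrt d$ with $r<a<d-r$. If $\xi^d=1$ and $\xi\ne1$, then

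$$\sum_{l=0}^{d-1}\operatorname{sign}(k-l)\xi^l=\frac{2-(1+\xi)\xi^k}{1-\xi}.$$

Apply this with $\xi=e^{2\pi i(a-\nu)/d}$, multiply by $e^{2\pi i(\nu-a')k/d}$, and sum over $k$ and $\nu$. For $a,a'$ in the above range, we find

$$\mathbf f_{a'}^*S'\mathbf f_a=-\frac{i\,\delta_{aa'}}{2r+1}\sum_{\nu=-r}^r\cot\frac{\pi(a-\nu)}d .$$

Take $\mathbf u_j,\mathbf v_j$ to be the normalized real and imaginary parts of $\mathbf f_{r+j}$. Then

$$t_j=\frac1{2r+1}\sum_{l=j}^{j+2r}\cot\frac{\pi l}d .$$

This settles Case [II]. In Case [I], the ratios $l/d$ are bounded away from 1, so $\cot(\pi l/d)\ge d/(\pi l)-C$. Hence $t_j\ge\frac{L'}\pi\log\frac{2r+1}j-C$, which gives the claim. □

### 4.3 A polynomial with controlled phase

For a large integer $p$, put $\eta=(1+\log p)^{-\alpha}$ in Case [I] and $\eta=1$ in Case [II].

**Lemma 4.3** *There is a polynomial $w(z)=a_0+2\sum_{l=1}^{p-1}a_lz^l$ with nonnegative coefficients and the following properties.*

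(a). $c\le a_0\le C$, $\ \sum_l(1-l/p)a_l\ge cp\eta$, *and* $\ \sum_la_l^2\le Cp\eta^2$.

(b). *For $\frac\pi{2p}\le\theta<\pi$, we have $\operatorname{Re}w(e^{i\theta})>0$, and $\tau(\theta)=\operatorname{Im}w(e^{i\theta})/\operatorname{Re}w(e^{i\theta})$ satisfies*

$$0\le\tau(\theta)\le\frac L\pi\log\frac\pi\theta+C\ \text{ in Case [I]},\qquad0\le\tau(\theta)\le\frac8\theta\ \text{ in Case [II]}.$$

**Proof.** For positive weights $\omega_1,\dots,\omega_p$, set $a_l=\sum_k\omega_k\max\{k-l,0\}$. The formulas for the Fejér kernel and its conjugate give

$$2\sin^2(\theta/2)\,w(e^{i\theta})=\sum_{k=1}^p\omega_k(1-\cos k\theta)+i\sum_{k=1}^p\omega_k(k\sin\theta-\sin k\theta).\tag{10}$$

Call the two sums $\mathcal R$ and $\mathcal I$. Since $|\sin k\theta|\le k\sin\theta$,

$$\mathcal R\ge\omega_1(1-\cos\theta),\qquad0\le\mathcal I\le2a_0\sin\theta.\tag{11}$$

In Case [II], take $\omega_1=1+p^{-2}$ and $\omega_k=p^{-2}$ for $k\ge2$. Then $1\le a_0\le2$, and $\frac12(1-l/p)^2\le a_l\le1$ for $l\ge1$. This proves (a), and (11) proves (b).

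In Case [I], let $f(v)=(1+v)^{-\alpha}$ and $g=-f'$, and take

$$\omega_k=\frac{g(\log k)}{k^2}+\frac\eta{2p^2}.$$

Then $\alpha\le a_0\le C$, and $\frac\eta4(1-l/p)^2\le a_l\le2f(\log l)$ for $l\ge1$. This proves (a).

By (11), $\tau$ is bounded when $\theta$ is bounded away from zero. So assume that $v=\log(1/\theta)$ exceeds a large constant, and note that $1/\theta<p$. The factor $k\sin\theta-\sin k\theta$ is at most $(k\theta)^3$ when $k\theta\le1$, and at most $k\theta+1$ otherwise. Comparing sums with integrals, the first part of $\omega_k$ contributes to $\mathcal I$ at most

$$\theta\big(f(v)-f(\log p)\big)+C\theta g(v).$$

The second part contributes at most $\frac{\eta}{2p^2}\sum_{k\le p}2k\theta\le\theta f(\log p)$. Thus

$$\mathcal I\le\theta\big(f(v)+Cg(v)\big).\tag{12}$$

For $\theta\ge\frac\pi{2p}$ we have $\sum_{k\le p}\cos k\theta\le1/(2\sin(\theta/2))\le p/\sqrt2$. So the second part of $\omega_k$ contributes at least $\eta/(8p)$ to $\mathcal R$. For large $p$ this exceeds $2g(\log p)/p$, which bounds the terms with $k>p$ in the following series. Therefore

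$$\mathcal R\ge\sum_{k=1}^\infty g(\log k)\frac{1-\cos k\theta}{k^2}.$$

Since $g$ is convex and decreasing, $g(\log k)\ge g(v)-|g'(v)|\max\{\log(k\theta),0\}$. We also have

$$\sum_{k\ge1}\frac{1-\cos k\theta}{k^2}=\frac{\pi\theta}2-\frac{\theta^2}4,\qquad\sum_{k>1/\theta}\frac{\log(k\theta)}{k^2}\le C\theta .$$

It follows that

$$\mathcal R\ge\theta g(v)\Big(\frac\pi2-\frac C{1+v}\Big).\tag{13}$$

As $f(v)/g(v)=(1+v)/\alpha$, dividing (12) by (13) gives $\tau(\theta)\le\frac{2v}{\pi\alpha}+C=\frac L\pi v+C$. □

### 4.4 One matrix, two orders

**Theorem 4.4** *Let $\pi_1$ be the natural order, and let $\pi_2$ be obtained from it by reversing the coordinates $d+1,\dots,2d$. For every large $s$:*

(a). *There is an $s\times s$ correlation matrix with $\|Q\|\le L$ such that $\Gamma_{\pi_1}(Q)\ge cs/(\log s)^{2/L}$ and $\Gamma_{\pi_2}(Q)\le C/\log^2s$.*

(b). *There is an $s\times s$ correlation matrix such that $\Gamma_{\pi_1}(Q)\ge cs$ and $\Gamma_{\pi_2}(Q)\le C/s^2$.*

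**Proof.** Replacing $Q$ by $Q\oplus1$ preserves $\mu$, $\|Q\|$ and $\rho_\pi$, so we may assume $s=2d$. We use Case [I] for (a) and Case [II] for (b).

Let $p=\lfloor c_1d\rfloor$ and $\theta_j=(2j-1)\pi/(2p)$ for $1\le j\le p$. By Lemmas 4.2 and 4.3, a small enough constant $c_1$ ensures that $2p<d/2-r$, that $t_1,\dots,t_{2p}>0$, and that

$$0\le\tau(\theta_j)\le t_{2j-1}\qquad(1\le j\le p).\tag{14}$$

*Step 1: a triangular matrix inside the null space.* Let $N$ be the $2p\times2p$ matrix with ones on the subdiagonal and $-1$ in the upper right corner. It is orthogonal with eigenvalues $e^{\pm i\theta_j}$. So $\mathbb R^{2p}$ is an orthogonal sum of planes $\Pi_j$, each with an orthonormal basis $\mathbf e_j,\mathbf e_j'$ in which $w(N)$ has the matrix

$$\kappa_j\begin{pmatrix}1&-\tau(\theta_j)\\ \tau(\theta_j)&1\end{pmatrix},\qquad\kappa_j=\operatorname{Re}w(e^{i\theta_j})>0 .$$

By (14), we can choose angles with $\cos\varphi_j=\tau(\theta_j)/t_{2j-1}$. Define

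$$X_0\mathbf e_j=\sqrt{\kappa_j}\,(\cos\varphi_j\,\mathbf u_{2j-1}+\sin\varphi_j\,\mathbf u_{2j}),\qquad X_0\mathbf e_j'=\sqrt{\kappa_j}\,\mathbf v_{2j-1}.$$

Lemma 4.2 gives $X_0^T(I+S')X_0=w(N)$. Let $X$ consist of the first $p$ columns of $X_0$. Then

$$W=X^T(I+S')X$$

is the leading $p\times p$ block of $w(N)$. Since $\deg w<p$, it is lower triangular Toeplitz with first column $(a_0,2a_1,\dots,2a_{p-1})$. In particular, **every eigenvalue of $W$ equals $a_0$**.

Its symmetric part is $H=X^TX$, with entries $a_{|k-l|}$. For $\mathbf x=\mathbf 1/\sqrt p$, Lemma 4.3(a) gives

$$cp\eta\le\mathbf x^TH\mathbf x\le\|H\|\le\|H\|_F\le Cp\eta.\tag{15}$$

*Step 2: doubling.* On the span of the $\mathbf u_j,\mathbf v_j$ with $j\le2p$, write the compression of $S'$ as $J\Theta$. Here $J\mathbf u_j=\mathbf v_j$, $J\mathbf v_j=-\mathbf u_j$, and $\Theta$ multiplies the $j$-th pair by $t_j$. Put

$$Q_0=Q'\oplus Q',\qquad\widehat X=\frac1{\sqrt2}\begin{pmatrix}X&JX\\X&-JX\end{pmatrix},\qquad Y=X^T\Theta X .$$

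Then $Q_0\widehat X=0$ and $\widehat X^T\widehat X=H\oplus H$, which is positive definite. The two skew parts of $Q_0$ are $S_{\pi_1}=S'\oplus S'$ and $S_{\pi_2}=S'\oplus(-S')$. Since $J$ is orthogonal, commutes with $\Theta$, and satisfies $J^2=-I$,

$$\widehat X^T(I+S_{\pi_1})\widehat X=\begin{pmatrix}W&0\\0&W\end{pmatrix},\qquad\widehat X^T(I+S_{\pi_2})\widehat X=\begin{pmatrix}H&-Y\\Y&H\end{pmatrix}.\tag{16}$$

Apply Lemma 4.1 to $Q_0$ and $\widehat X$. In Case [I], the resulting matrices eventually satisfy $\|Q\|\le L$, because $\|Q_0\|=L'<L$. For the first order,

$$\Gamma_{\pi_1}(Q)\to2\|H\|/a_0\ge cp\eta ,$$

which is the required bound in both cases.

*Step 3: the second order.* Pad $\mathbf x$ with $p$ zeros. Its projection onto $\Pi_j$ has squared norm

$$\frac1{p^2}\Big|\sum_{l=0}^{p-1}e^{il\theta_j}\Big|^2\le\frac4{(2j-1)^2}.$$

Also $\kappa_j\le2\sum_la_l\le Cp\eta$, by Lemma 4.3(a) and Cauchy-Schwarz. So the planes with $j>j_0$ contribute at most $Cp\eta/j_0$ to $\|X\mathbf x\|^2=\mathbf x^TH\mathbf x$. By (15), a constant $j_0$ makes this at most half of the total. The remaining part of $X\mathbf x$ lies in the span of the first $2j_0$ pairs. Hence

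$$\|Y\|\ge\mathbf x^TY\mathbf x\ge cp\eta\,t_*,\qquad t_*=\min_{j\le2j_0}t_j .$$

Lemma 4.2 gives $t_*\ge c\log s$ in Case [I] and $t_*\ge cs$ in Case [II].

The spectrum of the second matrix in (16) contains that of $H+iY$. Write a Schur form of $H+iY$ as $\Lambda+E$, with $\Lambda$ diagonal and $E$ strictly triangular. Its Hermitian part is unitarily similar to $H$, so $\|E\|_F\le\sqrt2\|H\|_F$. Consequently some eigenvalue $z$ satisfies

$$|z|=\|\Lambda\|\ge\|H+iY\|-\|E\|\ge\|Y\|-\sqrt2\|H\|_F\ge cp\eta\,t_* .$$

Since $\operatorname{Re}z\le\|H\|$, Lemma 4.1 and (15) give

$$\lim\Gamma_{\pi_2}(Q)\le\frac{2\|H\|^2}{|z|^2}\le\frac C{t_*^2}.$$

Any $Q$ far enough along the sequence has all the stated properties. □

## 5 Comparison with ISTA

We now return to problem (1), with unit columns.

**Theorem 5.1** *Fix $L>1$ and let $s$ be large in terms of $L$. For every regular problem with support size $s$ and $\|A^TA\|\le L$, and for every order $\pi$,*

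$$\frac c{\log^2s}\le\frac{1-\rho_\pi}{1-\beta}\le\frac{Cs}{(\log s)^{2/L}} .$$

*There is one such problem, with $n>m$ and $A$ of full row rank, on which one order attains the right side and another attains the left side, up to constants depending on $L$.*

**Proof.** In (2) we have $1\le\|A^TA\|\le L$. The right inequality is Theorem 3.3. The left follows from Lemma 2.2 and Lemma 3.1 with $j=1$. The example comes from Theorem 4.4(a) and Lemma 2.1. □

**Theorem 5.2** *Over regular problems with support size $s$, the supremum of*

$$\max_{\pi,\pi'}\frac{1-\rho_\pi}{1-\rho_{\pi'}}$$

*is $\Theta\big(s(\log s)^{2-2/L}\big)$ under the restriction $\|A^TA\|\le L$ with $L>1$ fixed. It is $\Theta(s^3)$ without this restriction.*

**Proof.** The first claim follows from Theorem 5.1. For the second, $\|Q\|\le s$ and $\|S_\pi\|\le\|Q\|_F\le s$. Lemma 2.2 then bounds the ratio by $2s(s+1)^2$. Theorem 4.4(b) and Lemma 2.1, applied with any bound exceeding $s$, give the matching example. □

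Three observations help to interpret these theorems.

(a). Theorem 5.1 also holds with accelerated ISTA (FISTA) or randomized CD in place of ISTA, for the following standard rates. As the momentum parameter tends to 1, the spectral radius of FISTA's final operator tends to $\sqrt\beta$ [Tao *et al.*, 2015b], and $(1-\beta)/2\le1-\sqrt\beta\le1-\beta$. The mean error of uniformly randomized CD on the support has rate $(1-\mu/s)^s$ per pass, whose distance from 1 lies in $[\mu/2,\mu]$.

(b). The speedup appears only after a delay. Suppose $\|G^k\|_Q\le\frac12$, where $\|\mathbf v\|_Q^2=\mathbf v^TQ\mathbf v$. Since $\|G\|_Q\le1$, the Neumann series gives $\|(I-G)^{-1}\|_Q\le2k$. Testing $(I-G)^{-1}=Q^{-1}M$ on an eigenvector of $Q$ for $\mu$ shows that this norm is at least $1/(2\mu)$. Hence $k\ge1/(4\mu)$. So within the final regime, the worst-case time to halve the error in our examples exceeds the time $1/(1-\rho_{\pi_1})$ suggested by the eigenvalues, by a factor of order at least $s/(\log s)^{2/L}$.

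(c). The examples are obtained by letting $\mu$ tend to zero for fixed $s$, and they rely on a highly non-normal iteration matrix. We do not bound how small $\mu$ must be, and we make no claim about random designs.

## 6 Conclusion

For regular LASSO problems with unit columns and $\|A^TA\|\le L$, where $L>1$ is fixed, the triangular preconditioner implicit in CD can improve the local speed of ISTA by a factor of order $s/(\log s)^{2/L}$, and by no more. The same problem can give the worst possible local rate in another order. This determines, up to constants, how much the order can matter, both with and without a bound on the design.

The spectral radius of CD can therefore be far more favorable than its initial progress in the final regime suggests. It remains open how much of the speedup survives when $\mu$ is at least an inverse polynomial in $s$ and the design is bounded.
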